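\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{o_{\Pp}}
\newcommand{\Op}{O_{\Pp}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
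\newcommand{\III}{\mathrm{III}}

\title{Distributional Alignment beyond the Root-$n$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ labeled and $N$ unlabeled observations with a surrogate outcome,
distribution-aligned $M$-estimation is root-$n$ normal with the benchmark
covariance of prediction-powered inference. We extend this theorem to moment
conditions that hold given any chosen function of the covariates, and we find
the best attainable error. The original representation is the case of a constant
function. Otherwise, learned instruments can reduce the covariance and improve
the rate. In bounded smooth models whose outcome can be perturbed in every
direction, one convex program gives the local minimax error up to constants, for
every distribution, every $N$ and every first-step accuracy. Our estimator attains
it without knowing that accuracy, down to a logarithmic multiple of $n^{-1/2}$.
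If the variance left unexplained by the surrogate is below $t$ on a fraction
$t^\kappa$ of the population, with $\kappa<1$, the effective sample size is
$n^\kappa(n+N)^{1-\kappa}$ until it saturates at a level that we determine and
that never exceeds $n^{2/(1+\kappa)}$. Before saturation the estimator is
asymptotically normal with the optimal variance.

\medskip
\noindent\textbf{Keywords}: distributional alignment; surrogate outcomes;
prediction-powered inference; conditional moment restrictions; optimal
instruments; local minimax rates
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The quality of a machine-generated label is rarely uniform. A language model may
code some documents almost without error and do little better than guess on
others. In a correctly specified regression, the same coefficient is identified
from either group, so an unlabeled observation in the first group is worth nearly
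as much as a labeled one. An estimator tied to a fixed loss cannot use this fact.
The loss dictates the weight of each group, and the unreliable group holds the
error at order $n^{-1/2}$ however large the unlabeled sample is.

Moving weight to the reliable observations has a cost, because their reliability
must be verified with the few labels available. The more the weights concentrate,
the more harm is done by an undetected error. This paper determines the best
balance between the two effects.

\subsection{Model, Estimators, and Contributions}

Let $Y$ be the outcome, $X$ the covariates, $\widehat Y$ the surrogate, and
$V=(X,\widehat Y)$. The target $\theta_0\in\R^p$ minimizes
$\E\ell_\theta(X,Y)$. Denote the score by $s_\theta$, the population Hessian by
$H$, and put $s_0=s_{\theta_0}$ and $\varsigma_0=\E[s_0\mid V]$. The
distribution-aligned (DA) estimator of \citet{Fan2026} replaces each missing loss
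by its integral against an estimate $\widehat F$ of the law of $Y$ given $V$.
Their Theorem 3.1 shows that, when $n/N\to r$ and $b=1/(1+r)$, it satisfies
\begin{equation}\label{eq:source}
 \sqrt n(\widehat\theta-\theta_0)
 =-H^{-1}\big[\G_n(s_0-b\varsigma_0)+b\sqrt r\,\G_N\varsigma_0\big]+\op(1)
 \rightsquigarrow N(0,\Sigma_r),
\end{equation}
where $\Sigma_r=H^{-1}\{\Var(s_0)-b\Var(\varsigma_0)\}H^{-1}$. Their Theorem 3.2
gives the same limit for a debiased version (DDA). This covariance is also the
benchmark in prediction-powered inference (PPI); see \citet{Ji2025}.

We work with a known function $W$ of $X$ and a residual $m_\theta(X,Y)\in\R^k$
such that
\begin{equation}\label{eq:model}
 s_\theta=A(W)^\top m_\theta,\qquad \E[m_{\theta_0}\mid W]=0,
\end{equation}
where $A$ is a known bounded $k\times p$ matrix function. With $W$ constant and
$m_\theta=s_\theta$, this is the first-order condition of the original problem
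and restricts nothing. With $W=X$ it says that a mean regression, quantile
regression or logit choice model is correctly specified. That is the case in the
quantile example and in the simulation design of \citet{Fan2026}.

Fix a unit vector $c$ and consider $c^\top\theta_0$. Each bounded instrument
$h(W)\in\R^k$ gives an estimating function $h^\top m_\theta$. Let $\cD h$ be the
gradient of its mean, and let $\sigma_n^2(h)$ be its variance after optimal
imputation, as defined in \eqref{eq:sigma} below. Our results are stated through
\begin{equation}\label{eq:R}
 R_n(\epsilon)=\inf\big\{\sigma_n^2(h)+\epsilon^2\|h\|_\infty^2:\
 h\text{ bounded},\ \cD h=c\big\}.
\end{equation}
DA corresponds to the single feasible point $h=AH^{-1}c$.

We make three contributions. First, we construct an \emph{instrumented}
distribution-aligned (IDA) estimator and prove the analogue of \eqref{eq:source}
with the best instrument in place of $AH^{-1}c$ (Theorem~\ref{thm:main}). The
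remainder is controlled relative to the optimal standard error, so the result is
informative when that error is $o(n^{-1/2})$. The first step needs no no-bias or
Donsker condition.

Second, in bounded smooth models, we show that $\{R_n(\epsilon)/n\}^{1/2}$ is
the minimax error when the distribution is known up to Hellinger distance
$\epsilon$ (Theorem~\ref{thm:minimax}). IDA attains this error from an arbitrary
conditional sampler, without knowing $\epsilon$, for
$\epsilon\ge n^{-1/2}\log^2n$ (Theorem~\ref{thm:adapt}). When
$R_n(\epsilon)/R_n(0)\to1$, the bounds agree in the constant as well.

Third, we evaluate \eqref{eq:R} when the unexplained variance is below $t$ with
probability of order $t^\kappa$, where $0\le\kappa<1$. The minimax error is then
of order
\begin{equation}\label{eq:rate}
 \max\Big\{n^{-\kappa/2}(n+N)^{-(1-\kappa)/2},\
 n^{-1/2}\epsilon^{(1-\kappa)/(1+\kappa)}\Big\}.
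\end{equation}
It is $o(n^{-1/2})$ whenever $N/n\to\infty$ and the first step is consistent. By
contrast, \eqref{eq:source} has a nondegenerate root-$n$ limit for every such
distribution with $\kappa>0$.

These gains rely on a nonconstant $W$ in \eqref{eq:model}. Some such restriction
is needed, since $\Sigma_r$ is the efficiency bound of the unrestricted model.
Remark~\ref{rem:perfect} describes what our theorems add in that model, and
Remark~\ref{rem:test} treats the case where the restriction is in doubt.

\subsection{Related Literature}

We draw on three lines of work: PPI, efficient regression with missing outcomes,
and minimax theory under imperfect knowledge of a distribution.

PPI was introduced by \citet{Angelopoulos2023}. \citet{Ji2025} attain $\Sigma_r$
by learning the conditional score, and we borrow their use of three rotating
folds, a form of cross-fitting \citep{Chernozhukov2018}. Later proposals simplify
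the conditional score by dimension reduction \citep{Lu2026} or enrich the
surrogate \citep{Zhang2026}, while keeping the estimating equation fixed.
\citet{Wang2025} allow finitely many over-identifying moments. \citet{Xu2025}
derive efficiency bounds when the marginal and conditional laws are modeled
separately, whereas \eqref{eq:model} ties the law of $V$ to that of $Y$ given
$V$. Weighting by imputation quality appears in the work of Duan and Pelger on
missing covariates, which is discussed by \citet{Fan2026}.

For a fixed positive labeling probability, the bound $R_n(0)$ is classical. It
combines the optimal instruments of \citet{Chamberlain1987} with the augmentation
of \citet{Robins1994}. \citet{ChenBreslow2004} give the efficient score for mean
regression with surrogate outcomes; see also \citet{YuNan2006} and
\citet{Han2016}. Our question is whether this bound is attainable when the labeled
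fraction vanishes and the information per label diverges, and what replaces it
when it is not. Small variances are known to speed up weighted least squares when
they are observed \citep{Sarantsev2026}. Here they must be learned, which produces
the second term of \eqref{eq:rate}.

Minimax risk over a ball around a black-box fit follows the structure-agnostic
formulation of \citet{Balakrishnan2023}. Variance plus squared supremum norm is
the mean squared error criterion of robust statistics \citep{Rieder1994}, and
minimizing its sample version is related to sample variance penalization
\citep{MaurerPontil2009}. Our lower bound looks for a hardest one-dimensional
subfamily, as in \citet{DonohoLiu1991}. We are not aware of earlier work that
identifies \eqref{eq:R} with the minimax error of the two-sample problem or that
obtains \eqref{eq:rate}.

\subsection{Organization and Notation}

Section~\ref{sec:method} defines the estimator and gives examples.
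Section~\ref{sec:theory} contains the assumptions and results,
Section~\ref{sec:compare} compares them with existing proposals, and
Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

The law of $Z=(Y,V)$ is $P$, with marginals $P_V$ and $P_W$. The empirical
processes of the two samples are $\G_n$ and $\G_N$. We write $\|\cdot\|$ for the
Euclidean or operator norm, $\|\cdot\|_q$ for the $L_q(P)$ norm,
$\|\cdot\|_\infty$ for the supremum norm, and $e_j$ for a coordinate vector. The
Hellinger distance is given by $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.
Finally, $r_n=n/N$, $a_n=n/(n+N)$ and $b_n=1-a_n$.

\section{Distributional Alignment with Learned Instruments}\label{sec:method}

\begin{assumption}[Sampling scheme]\label{as:sampling}
We observe $n$ i.i.d.\ draws from $P$ and, independently, $N=N_n$ i.i.d.\ draws
from $P_V$. Condition \eqref{eq:model} holds. The pair $(P,\theta_0)$ may depend
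on $n$, and the ratio $n/N$ is unrestricted.
\end{assumption}

Write $m_0=m_{\theta_0}$ and $g_0=\E[m_0\mid V]$. Let $D(W)$ be the $k\times p$
derivative of $\E[m_\theta\mid W]$ at $\theta_0$, in the sense of
Assumption~\ref{as:smooth}, and set $\cD h=\E[D^\top h]$. Applied column by
column, this gives $\cD A=H$. The conditional variance of the residual has an
unexplained part and an explained part,
\[
 \Lambda(W)=\E[\Var(m_0\mid V)\mid W],\qquad T(W)=\E[g_0g_0^\top\mid W].
\]
With $\Gamma_n=\Lambda+a_nT$, define
\begin{equation}\label{eq:sigma}
 \sigma_n^2(h)=\E[h^\top\Gamma_nh]
 =a_n\|h^\top m_0\|_2^2+b_n\|h^\top(m_0-g_0)\|_2^2 .
\end{equation}
In particular, $\sigma_n^2(AH^{-1}c)=c^\top\Sigma_{r_n}c$.
Lemma~\ref{lem:projection} shows that $R_n(0)=c^\top\Sigma_n^*c$ for a matrix
$\Sigma_n^*\preceq\Sigma_{r_n}$. It equals $(\E[D^\top\Gamma_n^{-1}D])^{-1}$
whenever $\Gamma_n$ is invertible and this expectation is finite.

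\subsection{The Instrumented Estimator}

For simplicity let $n$ and $N$ be multiples of three. Divide each sample into
equal folds $\I,\II,\III$, and write $\Pp^{\II}$, $\Qq^{\III}$ and so on for the
labeled and unlabeled empirical measures.

\emph{Step 1.} On fold $\I$, compute a pilot estimator $\widetilde\theta$ and a
conditional distribution $\widehat F$. Put $\widetilde m=m_{\widetilde\theta}$ and
$\widehat g(v)=\int\widetilde m(x,y)\,d\widehat F(y\mid v)$. Any other estimate of
$g_0$ may be used in Theorem~\ref{thm:main}. Also choose a class $\cH$ of bounded
instruments, which may depend on fold $\I$. It must be a union of at most $M_n$
linear spaces, each of dimension at most $d_n$ and each containing the columns of
$A$. Its complexity is $K_n=d_n+\log M_n$.

\emph{Step 2.} On fold $\II$, define
\begin{align*}
 (\widehat\cD h)_j&=\sqrt n\,\Pp^{\II}\big[h^\top
   (m_{\widetilde\theta+e_j/\sqrt n}-\widetilde m)\big],\qquad j=1,\dots,p,\\
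 \widehat\rho(h)^2&=a_n\Pp^{\II}(h^\top\widetilde m)^2
   +b_n\Pp^{\II}\{h^\top(\widetilde m-\widehat g)\}^2+\lambda_n^2\|h\|_\infty^2,
\end{align*}
where $\lambda_n>0$. Let $\widehat h$ minimize $\widehat\rho$ over
$\{h\in\cH:\widehat\cD h=c\}$, with $\widehat h=0$ if this set is empty. The
problem is convex on each of the linear spaces.

\emph{Step 3.} On fold $\III$, compute
\begin{equation}\label{eq:onestep}
 \widehat\theta_c^{\III}=c^\top\widetilde\theta
 -\Pp^{\III}[\widehat h^\top\widetilde m]
 -b_n(\Qq^{\III}-\Pp^{\III})[\widehat h^\top\widehat g].
\end{equation}

Repeat these steps for the three cyclic rotations of the folds. The IDA estimator
$\widehat\theta_c$ is the average of the three values of \eqref{eq:onestep}, and
$\widehat R$ is the average of the three values of $\widehat\rho(\widehat h)^2$.
Taking $c=e_1,\dots,e_p$ gives a vector $\widehat\theta_{\mathrm{IDA}}$. The
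first-step error is already reflected in the residuals of Step 2. The penalty
therefore has to cover only the sampling error of that step, and it can be chosen
without knowing how accurate $\widehat F$ is.

\subsection{Instruments from a Conditional Sampler}\label{sec:sampler}

Suppose that $m_\theta$ has a derivative $\dot m_\theta$, and that Step 1 fits a
law $\widehat P(dz\mid w)$ for $Z$ given $W=w$, concentrated on $\{W=w\}$. When
$W=X$, this is a sampler for $\widehat Y$ given $X$ followed by the sampler
$\widehat F$ for $Y$ given $V$. In general, let $\widehat F$ be the conditional
law that $\widehat P$ induces. Define
\begin{align*}
 \widetilde D(w)&=\int\dot m_{\widetilde\theta}\,d\widehat P(\cdot\mid w),\\
 \widetilde\Gamma(w)&=\int\big\{a_n\widetilde m\widetilde m^\top
  +b_n(\widetilde m-\widehat g)(\widetilde m-\widehat g)^\top\big\}\,
  d\widehat P(\cdot\mid w)+n^{-1}I,\\
 h_u(w)&=\arg\min_{\|y\|\le1}
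  \big\{y^\top\widetilde\Gamma(w)y-2y^\top\widetilde D(w)u\big\},\qquad u\in\R^p .
\end{align*}
For $k=1$, $h_u$ is $\widetilde Du/\widetilde\Gamma$ clipped to $[-1,1]$. We take
\begin{equation}\label{eq:auto}
 \cH=\bigcup_{u\in n^{-2}\mathbb Z^p\cap[-n,n]^p}\operatorname{span}(A,h_u),
 \qquad \lambda_n=n^{-1/2}\log^2n .
\end{equation}
Then $K_n=O(\log n)$. The grid is chosen for ease of proof, and we have not tried
to reduce its size. The accuracy of the sampler is measured by
$d_H(\widehat P,P)$, where $\widehat P=\int\widehat P(\cdot\mid w)\,dP_W(w)$. The
law of $W$ is not estimated.

\subsection{Illustrative Examples}

\begin{example}[Unrestricted $M$-estimation]\label{ex:plain}
Let $W$ be constant, $m_\theta=s_\theta$, $A=I$ and $\cH=\R^p$. When the
numerical Hessian is invertible, the constraint determines $\widehat h$ and
$\lambda_n$ plays no role. IDA is then a cross-fitted one-step version of DDA.
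\end{example}

\begin{example}[Logit and multinomial logit]\label{ex:logit}
Let $W=X$ be bounded. For a binary logit with success probability $p_\theta(X)$,
take $m_\theta=p_\theta(X)-Y$ and $A=X^\top$. With $k+1$ alternatives, let
$m_\theta$ have entries $p_{\theta,j}(X)-\one\{Y=j\}$ for $j\le k$, and let row
$j$ of $A$ hold the attributes of alternative $j$ relative to the last one. In
both cases \eqref{eq:model} is equivalent to the full conditional likelihood
model. The law of the surrogate given $(X,Y)$ is arbitrary.
\end{example}

\begin{example}[Quantile regression]\label{ex:quantile}
Let $W=X$ be bounded, $m_\theta=\one\{Y\le X^\top\theta\}-\tau$ and $A=X^\top$.
Then $D=f(X^\top\theta_0\mid X)X^\top$, where $f$ is the conditional density of
$Y$. With a prespecified class $\cH$, the procedure does not estimate $f$.
\end{example}

\section{Main Theoretical Results}\label{sec:theory}

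\subsection{Regularity Conditions}

\begin{assumption}[Identification and pilot]\label{as:pilot}
The norms $\|m_0\|_2$, $\|A\|_\infty$ and $\|H^{-1}\|$ are $O(1)$. Moreover,
$\sqrt n(\widetilde\theta-\theta_0)=\Op(1)$ and $\|\widehat g\|_2=\Op(1)$.
\end{assumption}

\begin{assumption}[Local smoothness]\label{as:smooth}
There are an integrable $D$ and a sequence $\eta_n\to0$ such that, for every
fixed $\bar t$,
\[
 \sup_{\|t\|\le\bar t}\Big\{\sqrt{K_n}\,\|m_{\theta_0+t/\sqrt n}-m_0\|_2
 +\big\|\sqrt n\,\E[m_{\theta_0+t/\sqrt n}\mid W]-Dt\big\|_1\Big\}=O(\eta_n).
\]
\end{assumption}

\begin{assumption}[Tails and penalty]\label{as:tails}
We have $\eta_n=o(\lambda_n)$ and $\lambda_n=O(1)$. For some $B_n\ge1$,
\[
 B_n\sqrt{K_n\log n/n}+\big\|m_0\one\{\|m_0\|>B_n\}\big\|_2
 +\big\|\widehat g\one\{\|\widehat g\|>B_n\}\big\|_2=\Op(\eta_n).
\]
\end{assumption}

The next condition is needed only for the minimax theory.

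\begin{assumption}[Bounded model]\label{as:bounded}
There is a constant $L\ge1$, not depending on $n$, with the following properties.
\begin{enumerate}
\item[(i)] For all $(x,y)$ and $\|\theta-\theta_0\|\le1/L$, the function
$m_\theta(x,y)$ and its first two derivatives in $\theta$ are bounded by $L$.
Also, $\|A\|_\infty\le L$ and $\|H^{-1}\|\le L$.
\item[(ii)] There are conditional distributions $F_j^\pm(\cdot\mid v)$, $j\le k$,
such that $\E[\int m_0(X,y)\,dF_j^\pm(y\mid V)\mid W]=\pm e_j/L$.
\end{enumerate}
\end{assumption}

Assumptions~\ref{as:pilot}--\ref{as:tails} do not restrict the complexity of
$\widehat F$ and do not require it to be consistent. Nor do they bound $\Gamma_n$
away from zero, which would rule out the fast rates. They allow nonsmooth
residuals: in Example~\ref{ex:quantile}, a bounded, uniformly Lipschitz
conditional density gives $\eta_n=\sqrt{K_n}\,n^{-1/4}$. Under
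Assumption~\ref{as:bounded}(i) one can take $\eta_n=\sqrt{K_n\log n/n}$.

Assumption~\ref{as:bounded}(ii) says that changing the outcome can move the mean
residual in every direction. It holds in Example~\ref{ex:logit}, where one can
transfer a small fixed probability between alternative $j$ and the last one.

\subsection{Asymptotic Theory}

The population version of the criterion in Step 2, given fold $\I$, is
\begin{equation}\label{eq:rho}
 \rho(h)^2=\sigma_n^2(h)+b_n\|h^\top(\widehat g-g_0)\|_2^2
 +\lambda_n^2\|h\|_\infty^2 .
\end{equation}
Let $R_\cH=\min\{\rho(h)^2:h\in\cH,\ \cD h=c\}$ be its oracle value.

\begin{theorem}[Oracle bound and asymptotic normality of IDA]\label{thm:main}
Suppose that Assumptions~\ref{as:sampling} and \ref{as:pilot}--\ref{as:tails}
hold, and let $v_n>0$ be any deterministic sequence.
\begin{enumerate}
\item[(i)] If $R_\cH=\Op(v_n)$, then
$\widehat\theta_c-c^\top\theta_0=\Op(\sqrt{v_n/n})$.
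\item[(ii)] Suppose that $R_n(0)=O(v_n)$ and $R_\cH=R_n(0)+\op(v_n)$. Then
$\widehat R=R_n(0)+\op(v_n)$. There are deterministic $h_n$ with $\cD h_n=c$ and
$\sigma_n^2(h_n)+\lambda_n^2\|h_n\|_\infty^2=R_n(0)+o(v_n)$, and
\begin{equation}\label{eq:linear}
 \sqrt n(\widehat\theta_c-c^\top\theta_0)
 =-\G_n[h_n^\top(m_0-b_ng_0)]-b_n\sqrt{r_n}\,\G_N[h_n^\top g_0]+\op(\sqrt{v_n}).
\end{equation}
If $R_n(0)/v_n\to\omega$, then
$\sqrt{n/v_n}\,(\widehat\theta_c-c^\top\theta_0)\rightsquigarrow N(0,\omega)$.
\end{enumerate}
\end{theorem}

The choice $v_n=1$ gives results on the scale of \eqref{eq:source}.

\begin{corollary}[A fixed distribution]\label{cor:fixed}
Let Assumption~\ref{as:sampling} hold with $P$ fixed and $r_n\to r\in[0,\infty)$,
and suppose that $\|\widehat g-g_0\|_2=\op(1)$.
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{as:pilot}--\ref{as:tails} hold with
$\lambda_n\to0$. Suppose that the classes $\cH$ are deterministic, and that every
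bounded instrument is the almost sure limit of a uniformly bounded sequence taken
from them. Then $\Sigma_n^*$ has a limit $\Sigma^*\preceq\Sigma_r$, and
$\sqrt n(\widehat\theta_{\mathrm{IDA}}-\theta_0)\rightsquigarrow N(0,\Sigma^*)$.
\item[(ii)] In Example~\ref{ex:plain}, let $\widetilde\theta$ be the labeled-only
$M$-estimator. Suppose that $\theta_0$ is interior, that $\ell_\theta$ is convex
with a square-integrable envelope near $\theta_0$, and that
$\E[\ell_{\theta_0+t}-\ell_{\theta_0}]=t^\top Ht/2+o(\|t\|^2)$ with $H\succ0$.
Then $\widehat\theta_{\mathrm{IDA}}$ satisfies \eqref{eq:source}.
\end{enumerate}
\end{corollary}

Step functions on refining partitions that generate the Borel sets, together with
the columns of $A$, have the approximation property in part (i), by martingale
convergence. Part (ii) recovers the representation of \citet{Fan2026} without
their Assumptions 3.5--3.9; note that we require first-step consistency at
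$\widetilde\theta$ rather than at $\theta_0$. This special case is close to the
result of \citet{Ji2025}. Most of the new content lies in the case $v_n\to0$, to
which we now turn.

\subsection{Adaptation and Minimax Optimality}

With the instruments of Section~\ref{sec:sampler}, no approximation condition on
$\cH$ is needed.

\begin{theorem}[Adaptation to an arbitrary sampler]\label{thm:adapt}
Let Assumptions~\ref{as:sampling} and \ref{as:bounded}(i) hold, let the pilot be
root-$n$ consistent, and use \eqref{eq:auto}. Suppose that
$d_H(\widehat P,P)=\Op(\epsilon_n)$, where $n^{-1/2}\log^2n\le\epsilon_n\to0$.
Then
\[
 \widehat\theta_c-c^\top\theta_0=\Op\big(\sqrt{R_n(\epsilon_n)/n}\big).
\]
If also $R_n(\epsilon_n)/R_n(0)\to1$, then \eqref{eq:linear} holds with
$v_n=R_n(0)$, and
\begin{equation}\label{eq:student}
 \widehat R/R_n(0)\to_\Pp1,\qquad
 \sqrt{n/\widehat R}\,(\widehat\theta_c-c^\top\theta_0)\rightsquigarrow N(0,1).
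\end{equation}
\end{theorem}

In the second case, the Wald interval with standard error $(\widehat R/n)^{1/2}$
is valid although the rate of convergence is unknown.

To state the converse, let $\cB(\epsilon)$ be the set of pairs $(P',\theta')$
with
\[
 \E_{P'}[m_{\theta'}\mid W]=0,\qquad d_H(P',P)\le\epsilon,\qquad
 \|\theta'-\theta_0\|\le\epsilon .
\]
It represents the knowledge of an analyst who is given the fit $(P,\theta_0)$ and
is told its accuracy. Estimators in the next theorem may depend on
$(P,\theta_0,\epsilon)$, and $R_n$ is evaluated at $(P,\theta_0)$.

\begin{theorem}[Local minimax error]\label{thm:minimax}
Let Assumptions~\ref{as:sampling} and \ref{as:bounded} hold. There are
$\gamma,\epsilon_0>0$, depending only on $(L,k,p)$, such that the following
statements hold for $n^{-1/2}\le\epsilon_n\le\epsilon_0$.
\begin{enumerate}
\item[(i)] For all such $n$, all $N$ and every estimator $\check\theta$,
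\[
 \sup_{\cB(\epsilon_n)}\Pp_{P'}\Big\{|\check\theta-c^\top\theta'|
 \ge\gamma\sqrt{R_n(\epsilon_n)/n}\Big\}\ge\frac14 .
\]
\item[(ii)] There is an estimator whose error is
$\Op(\sqrt{R_n(\epsilon_n)/n})$ uniformly over $\cB(\epsilon_n)$.
\item[(iii)] Suppose that $\sqrt n\,\epsilon_n\to\infty$ and
$R_n(\epsilon_n)/R_n(0)\to1$. For every bounded, continuous, nondecreasing $\psi$
with $\psi(0)=0$,
\[
 \liminf_{n\to\infty}\inf_{\check\theta}\sup_{\cB(\epsilon_n)}
 \E_{P'}\psi\big(\sqrt{n/R_n(0)}\,|\check\theta-c^\top\theta'|\big)
 \ge\E\psi(|N(0,1)|).
\]
\end{enumerate}
\end{theorem}

Thus neither the rate in Theorem~\ref{thm:adapt} nor the variance in
\eqref{eq:student} can be improved uniformly over these balls. The case
$\epsilon_n=n^{-1/2}$ of part (i) concerns alternatives that $n$ labels cannot
consistently distinguish from $P$. It shows that the semiparametric bound
$R_n(0)$ is not attainable locally uniformly, even in order, once
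$R_n(n^{-1/2})/R_n(0)\to\infty$.

\begin{remark}[Perfect surrogates in the unrestricted model]\label{rem:perfect}
In Example~\ref{ex:plain},
$R_n(\epsilon)=c^\top\Sigma_{r_n}c+\epsilon^2\|H^{-1}c\|^2$. Suppose that $V$
determines $Y$ and $\Var(s_0)\succ0$, with $P$ fixed, so that $R_n(0)\asymp a_n$.
Remark 3.1 of \citet{Fan2026} points out that DA then behaves as if all $n+N$
outcomes were observed. Representation \eqref{eq:source} proves this for $r>0$,
but its limit is degenerate for $r=0$. Under Assumption~\ref{as:bounded},
Theorem~\ref{thm:main}(ii) gives the $\sqrt{n+N}$ limit for IDA whenever
$\|\widehat g-g_0\|_2^2+(\log n)/n=\op(a_n)$. By Theorem~\ref{thm:minimax}(i), no
estimator has this rate uniformly over $\cB(n^{-1/2})$ if $N/n^2\to\infty$.
\end{remark}

\subsection{Rates Faster than Root-$n$}

\begin{proposition}[Effective sample size]\label{prop:rate}
Let $k=1$, let Assumption~\ref{as:bounded}(i) hold, and suppose that
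$\Var(m_0\mid W)\ge1/L$. Suppose that, for some $\kappa\in[0,1)$ and all
$t\in(0,1]$,
\begin{equation}\label{eq:margin}
 P(\Lambda\le t)\le Lt^\kappa,\qquad
 \E[D^\top D\one\{\Lambda\le t\}]\succeq L^{-1}t^\kappa I .
\end{equation}
Then, for $0\le\epsilon\le1$ and with constants depending only on $(L,\kappa)$,
\[
 R_n(\epsilon)\asymp\max\{a_n,\ \epsilon^{2/(1+\kappa)}\}^{1-\kappa}.
\]
Moreover, $R_n(\epsilon_n)/R_n(0)\to1$ if and only if
$\epsilon_n^2=o(a_n^{1+\kappa})$.
\end{proposition}

Together with Theorems~\ref{thm:adapt} and \ref{thm:minimax}, this proves
\eqref{eq:rate}. Additional unlabeled data improve the rate until $N$ is of order
$n\epsilon^{-2/(1+\kappa)}$. At $\epsilon=n^{-1/2}$ the error then stays at
$n^{-1/(1+\kappa)}$. The case $\kappa=0$ covers a surrogate that is exact on an
unknown subpopulation of positive probability. The minimax error is then
$\max\{(n+N)^{-1/2},\epsilon n^{-1/2}\}$, however poor the surrogate is elsewhere.

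\begin{example}[Misclassification ordered by a score]\label{ex:score}
In a binary logit with bounded $X$, let $U=U(X)$ be a known difficulty score,
uniform on $[0,1]$, with $\E[XX^\top\one\{U\le w\}]\succeq wI/L$ for $w\le1$. Let
$\widehat Y$ be binary, with error probability
\[
 \varphi(X)=P(\widehat Y\ne Y\mid X)\asymp U^{1/\kappa},\qquad
 \varphi\le\tfrac12\min(p_{\theta_0},1-p_{\theta_0}),
\]
for an unknown $\kappa\in(0,1)$. Then \eqref{eq:margin} holds, and no sampler has
to be trained. Take $\widehat F$ to be the point mass at $\widehat Y$, let
$\lambda_n=n^{-1/2}\log n$, and let $\cH$ be the union over $0\le j\le\log_2n$ of
the spaces spanned by the coordinates of $X$ and $X\one\{U\le2^{-j}\}$.
Appendix~\ref{app:special} shows that IDA attains \eqref{eq:rate} with
$\epsilon=\lambda_n$. For $\kappa=1/2$ and $N\asymp n^{3/2}$, its error is of
order $n^{-5/8}$, and this is optimal.
\end{example}

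\section{Comparisons with Existing Proposals}\label{sec:compare}

\subsection{DA, DDA and Recalibrated PPI}

These methods optimize the imputation for the instrument $AH^{-1}c$. If $P$ is
fixed and $\Lambda\succ0$ almost surely, their asymptotic variance is at least
$c^\top H^{-1}\E[A^\top\Lambda A]H^{-1}c>0$ for every $r$. Starting from the
likelihood, as in Example~\ref{ex:logit}, does not avoid this limit. The
likelihood score weights by the inverse of $\Lambda+T$, whereas the two-sample
problem calls for the inverse of $\Lambda+a_nT$. On the other hand, DA needs no
sample splitting, and its target is unchanged under misspecification.

\begin{remark}[A doubtful restriction]\label{rem:test}
If the conditional restriction fails, reweighting can change the estimand. A
pretest protects against this for each fixed $P$. Let $E_1,E_2,\dots$ enumerate a
countable algebra generating the Borel sets of $W$, and put
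$\mathcal T_n=\sum_j2^{-j}\|\Pp^{\II}[\one\{W\in E_j\}\widetilde m]\|$. Given
fold $\I$, its mean absolute difference from the same sum under $P$ is at most
$\|\widetilde m\|_2\sqrt{3/n}$. Hence $\mathcal T_n=\Op(n^{-1/2})$ under the
conditions of Corollary~\ref{cor:fixed}(i). If the restriction fails, the pilot
is consistent and $m_\theta$ is $L_2$-continuous at $\theta_0$, then
$\mathcal T_n$ has a positive limit. Use the instrumented estimator when
$\mathcal T_n\le n^{-1/4}$ and that of Corollary~\ref{cor:fixed}(ii) otherwise.
Under the respective conditions, the limit covariance is $\Sigma^*$ when the
restriction holds and $\Sigma_r$ when it does not. As with any pretest, this
statement is not uniform over local violations.
\end{remark}

\subsection{Optimally Weighted GMM and Efficient Scores}

Optimal GMM with a fixed finite list of instruments minimizes $\sigma_n^2(h)$
over a fixed finite-dimensional affine set. When $\Lambda\succ0$ almost surely,
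this minimum is bounded away from zero. The fast rates therefore require
instruments that concentrate as the sample grows. The efficient score of
\citet{ChenBreslow2004}, evaluated at labeling probability $a_n$, uses such an
instrument, namely $\Gamma_n^{-1}D$. Under \eqref{eq:margin}, its variance is
attained when $\epsilon_n^2=o(a_n^{1+\kappa})$, for $\epsilon_n$ as in
Theorem~\ref{thm:adapt}. When $\epsilon_n^2/a_n^{1+\kappa}\to\infty$, even its
rate is unattainable over $\cB(\epsilon_n)$.

\section{Conclusion}\label{sec:conclusion}

Under a conditional moment restriction, learning the weights along with the
imputation can improve the rate of distributional alignment. In bounded smooth
models, program \eqref{eq:R} describes the attainable error for all sample sizes
and first-step accuracies, and one estimator attains it adaptively, up to a
logarithm at the parametric end. We have not determined whether that logarithm is
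needed, or the exact minimax constant after saturation. Our lower bound does not
cover nonsmooth residuals, and we have not studied finite-sample performance by
simulation.

\appendix

\section{Proof of the Asymptotic Theory}

Throughout the appendices we drop the index $n$ from $a,b,\sigma,\Gamma,\lambda,
\eta,K,B$, and we write $\bar A=AH^{-1}$, so that $\cD\bar A=I$. The class $\cH$
is closed under scalar multiplication and under adding $\bar Av$ for $v\in\R^p$.
Population norms treat estimated functions as fixed. Since $m_0-g_0$ is
orthogonal to functions of $V$,
\begin{equation}\label{eq:rho2}
 \rho(h)^2=a\|h^\top m_0\|_2^2+b\|h^\top(m_0-\widehat g)\|_2^2
 +\lambda^2\|h\|_\infty^2 .
\end{equation}
In particular, $\rho$ is a norm. For scalar functions $f(Z)$ and $g(V)$, define
\[
 \mathbb U(f,g)=\sqrt n\big\{(\Pp^{\III}-P)(f-bg)+b(\Qq^{\III}-P)g\big\}.
\]
This is linear in the pair $(f,g)$. Because $b^2r_n=ab$,
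\begin{equation}\label{eq:Uvar}
 \E\,\mathbb U(f,g)^2\le3\{\|f-bg\|_2^2+ab\|g\|_2^2\}
 =3\{a\|f\|_2^2+b\|f-g\|_2^2\}.
\end{equation}
The same bound holds conditionally when $f$ and $g$ depend on the other folds.

\begin{lemma}[Projection]\label{lem:projection}
In the Hilbert space completion of the bounded instruments under $\sigma$, there
is an element $h^*(c)$, linear in $c$, such that $R_n(0)=\sigma^2(h^*(c))$ and
\begin{equation}\label{eq:pyth}
 \sigma^2(h)=R_n(0)+\sigma^2(h-h^*(c))\quad\text{whenever }\cD h=c.
\end{equation}
Hence $R_n(0)=c^\top\Sigma_n^*c$ with $\Sigma_n^*\preceq\Sigma_{r_n}$. If
$\Gamma\succ0$ and $J=\E[D^\top\Gamma^{-1}D]$ is finite, then $\Sigma_n^*=J^{-1}$.
\end{lemma}

\begin{proof}
The feasible set is $\bar Ac+\ker\cD$. Take $h^*(c)$ to be the projection of
$\bar Ac$ on the orthogonal complement of $\ker\cD$. This proves all but the last
claim. The matrix $J$ is invertible because $\cD$ is onto. For feasible $h$,
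Cauchy--Schwarz gives
$c^\top J^{-1}c=\E[h^\top DJ^{-1}c]\le\sigma(h)(c^\top J^{-1}c)^{1/2}$. Equality
is approached by $f+\bar A(c-\cD f)$, where $f$ runs through truncations of
$\Gamma^{-1}DJ^{-1}c$.
\end{proof}

\begin{lemma}[One-step expansion]\label{lem:expansion}
Under Assumptions~\ref{as:sampling}, \ref{as:pilot} and \ref{as:smooth},
\begin{equation}\label{eq:jac}
 \|\widehat\cD h-\cD h\|\le\Op(\eta)\|h\|_\infty
 \quad\text{uniformly in }h\in\cH .
\end{equation}
Let $\widehat h\in\cH$ be any instrument that depends only on folds $\I$ and
$\II$ and satisfies $\widehat\cD\widehat h=c$ with probability tending to one.
Then
\[
 \sqrt n(\widehat\theta_c^{\III}-c^\top\theta_0)
 =-\mathbb U(\widehat h^\top m_0,\widehat h^\top\widehat g)
 +\Op(\eta)\|\widehat h\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $t=\sqrt n(\widetilde\theta-\theta_0)=\Op(1)$ and
$\delta_j=m_{\widetilde\theta+e_j/\sqrt n}-\widetilde m$. Then
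\[
 (\widehat\cD h-\cD h)_j=\sqrt n(\Pp^{\II}-P)[h^\top\delta_j]
 +\E\big[h^\top\{\sqrt n\,\E[\delta_j\mid W]-De_j\}\big].
\]
The second term is at most $\Op(\eta)\|h\|_\infty$ by Assumption~\ref{as:smooth}.
For the first, condition on fold $\I$. For $\varepsilon\le1$, the set
$\cH_1=\{h\in\cH:\|h\|_\infty\le1\}$ has an $\varepsilon$-net in supremum norm
with at most $M_n(3/\varepsilon)^{d_n}$ elements. So the class
$\{h^\top\delta_j:h\in\cH_1\}$ has envelope $\|\delta_j\|$ and uniform entropy
integral $O(\sqrt K)$. By Theorem 2.14.1 of \citet{VW1996}, the expected supremum
of an empirical process is at most a constant times this integral times the $L_2$
norm of the envelope. Here the product is
$O(\sqrt K\|\delta_j\|_2)=\Op(\eta)$, which proves \eqref{eq:jac}.

By \eqref{eq:onestep},
\begin{align*}
 \sqrt n(\widehat\theta_c^{\III}-c^\top\theta_0)
 ={}&-\mathbb U(\widehat h^\top m_0,\widehat h^\top\widehat g)
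 +\big\{c^\top t-\sqrt n\,P[\widehat h^\top\widetilde m]\big\}\\
 &-\sqrt n(\Pp^{\III}-P)[\widehat h^\top(\widetilde m-m_0)].
\end{align*}
The term in braces is $(c-\cD\widehat h)^\top t+\Op(\eta)\|\widehat h\|_\infty$,
which is $\Op(\eta)\|\widehat h\|_\infty$ by \eqref{eq:jac}. The last term has
conditional variance at most $3\|\widehat h\|_\infty^2\|\widetilde m-m_0\|_2^2$,
so it is of the same order.
\end{proof}

The next lemma estimates standard deviations, rather than variances, to additive
accuracy $\eta$. This is what allows $\Gamma$ to be nearly singular.

\begin{lemma}[Uniform accuracy of the criterion]\label{lem:criterion}
Under the assumptions of Theorem~\ref{thm:main},
$|\widehat\rho(h)-\rho(h)|\le\Op(\eta)\|h\|_\infty$ uniformly in $h\in\cH$.
\end{lemma}

\begin{proof}
Condition on fold $\I$, and let $\|\cdot\|_{\II}$ be the $L_2(\Pp^{\II})$ norm.
Let $|f|\le2B$ and $y=2B\sqrt{3x/n}$. By Bernstein's inequality, with probability
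at least $1-2e^{-x}$,
\[
 \big|\|f\|_{\II}^2-\|f\|_2^2\big|\le\sqrt2\,y\|f\|_2+y^2 .
\]
With $d=|\|f\|_{\II}-\|f\|_2|$, the left side is at least $d\max(d,\|f\|_2)$.
Hence $d\le3y$ on this event.

Let $\phi$ be a vector function bounded by $2B$. Apply the bound to $h^\top\phi$
for every $h$ in an $n^{-1/2}$-net of $\cH_1$, with $x$ a large multiple of
$K\log n$. Passing from the net to $\cH_1$ changes either norm by at most
$2B/\sqrt n$. Therefore
\begin{equation}\label{eq:norms}
 \sup_{h\in\cH_1}\big|\|h^\top\phi\|_{\II}-\|h^\top\phi\|_2\big|
 =\Op\big(B\sqrt{K\log n/n}\big)=\Op(\eta).
\end{equation}
Take $\phi_1=m_0\one\{\|m_0\|\le B\}$ and
$\phi_2=\phi_1-\widehat g\one\{\|\widehat g\|\le B\}$. Both $m_0$ and
$\widetilde m$ are within $\Op(\eta)$ of $\phi_1$ in $L_2(P)$. Both
$m_0-\widehat g$ and $\widetilde m-\widehat g$ are within $\Op(\eta)$ of
$\phi_2$. By Markov's inequality, the same holds in $\|\cdot\|_{\II}$. The claim
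now follows from \eqref{eq:rho2}, \eqref{eq:norms} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat one rotation.

\emph{Step 1: comparison with the oracle.} We have
$\eta\|h\|_\infty\le(\eta/\lambda)\rho(h)$ and $\eta/\lambda\to0$. By
Lemma~\ref{lem:criterion}, $\widehat\rho=(1+\op(1))\rho$ uniformly on $\cH$. Also
$\widehat\cD\bar A=I+\op(1)$ by \eqref{eq:jac}, and
$\rho(\bar Av)\le\Op(1)\|v\|$ by Assumption~\ref{as:pilot}. Let $h^\circ$ attain
$R_\cH$, and define
\[
 h'=h^\circ+\bar A(\widehat\cD\bar A)^{-1}(c-\widehat\cD h^\circ),\qquad
 \bar h=\widehat h+\bar A(c-\cD\widehat h).
\]
With probability tending to one, both belong to $\cH$, with $\widehat\cD h'=c$
and $\cD\bar h=c$. In particular, the sample problem is feasible. By
\eqref{eq:jac},
\[
 \rho(h'-h^\circ)=\op(1)\rho(h^\circ),\qquad
 \rho(\bar h-\widehat h)=\op(1)\rho(\widehat h).
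\]
Combining these with $\widehat\rho(\widehat h)\le\widehat\rho(h')$ and
$\rho(h^\circ)\le\rho(\bar h)$ shows that
\begin{equation}\label{eq:oracle}
 \widehat\rho(\widehat h)^2,\ \rho(\widehat h)^2\text{ and }\rho(\bar h)^2
 \text{ are all equal to }(1+\op(1))R_\cH .
\end{equation}
By Lemma~\ref{lem:expansion}, \eqref{eq:rho2} and \eqref{eq:Uvar},
$\sqrt n(\widehat\theta_c^{\III}-c^\top\theta_0)=\Op(1)\rho(\widehat h)$.
Averaging over the rotations proves (i), and also the claim about $\widehat R$ in
(ii).

\emph{Step 2: the linear representation.} We have
$R_n(0)\le R_n(\lambda)\le R_\cH$, and the first two terms are deterministic. So
$R_n(\lambda)=R_n(0)+o(v_n)$, and instruments $h_n$ as in the statement exist. By
\eqref{eq:pyth},
\begin{equation}\label{eq:hn}
 \sigma^2(h_n-h^*(c))+\lambda^2\|h_n\|_\infty^2=o(v_n).
\end{equation}
Likewise, \eqref{eq:rho}, \eqref{eq:pyth} and \eqref{eq:oracle} give
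\[
 \sigma^2(\bar h-h^*(c))+b\|\bar h^\top(\widehat g-g_0)\|_2^2=\op(v_n).
\]
By \eqref{eq:Uvar}, replacing $\widehat h$ by $\bar h$ in
$\mathbb U(\widehat h^\top m_0,\widehat h^\top\widehat g)$ causes an error with
conditional second moment at most $3\rho(\widehat h-\bar h)^2=\op(v_n)$.
Replacing the result by $\mathbb U(h_n^\top m_0,h_n^\top g_0)$ causes an error
with conditional second moment at most
\[
 3\big\{\sigma^2(\bar h-h_n)+b\|\bar h^\top(\widehat g-g_0)\|_2^2\big\}=\op(v_n).
\]
The remainder in Lemma~\ref{lem:expansion} is $\op(1)\rho(\widehat h)
=\op(\sqrt{v_n})$. The same $h_n$ serves for all three rotations, and averaging
them gives \eqref{eq:linear}.

\emph{Step 3: normality.} The leading term of \eqref{eq:linear} is a sum of
independent centered variables with total variance $\sigma^2(h_n)$. Replace $m_0$
by $\phi_1=m_0\one\{\|m_0\|\le B\}$ and $g_0$ by $\E[\phi_1\mid V]$. This changes
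the sum by $O(\eta\|h_n\|_\infty)=o(\sqrt{v_n})$ in $L_2$, by \eqref{eq:hn}. Each
unlabeled summand carries the factor $b\sqrt{r_n/N}=a/\sqrt n$. So every summand
is now bounded by $4B\|h_n\|_\infty/\sqrt n=o(\sqrt{v_n})$. The Lindeberg--Feller
theorem gives the limit when $\omega>0$, and Chebyshev's inequality gives it when
$\omega=0$.
\end{proof}

\section{Proof of Adaptation and Minimax Optimality}

In this appendix $C$ depends only on $(L,k,p)$. For bounded $f$, the triangle and
Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:hell}
 \big|\|f\|_{L_2(P')}-\|f\|_{L_2(P)}\big|\le\|f\|_\infty d_H(P',P),\qquad
 |P'f-Pf|\le2\|f\|_\infty d_H(P',P).
\end{equation}
As an infimum of affine functions, $R_n(\epsilon)$ is concave in $\epsilon^2$.
Hence
\begin{equation}\label{eq:concave}
 R_n(x\epsilon)-R_n(0)\le x^2\{R_n(\epsilon)-R_n(0)\},\qquad x\ge1 .
\end{equation}

\begin{lemma}[Multiplier]\label{lem:dual}
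Let $\Gamma\succeq0$, $D$ and $\bar A$ be any matrix functions of $W$ that are
bounded by $C$ and satisfy $\E[D^\top\bar A]=I$. For $0<\mu\le1$, put
$\Phi(f)=\E[f^\top\Gamma f]+\mu^2\|f\|_\infty^2$. The minimum $R$ of $\Phi(f)$
subject to $\E[D^\top f]=c$ is attained at some $h$. There is $u\in\R^p$ such that
$h$ minimizes $\Phi(f)-2\E[f^\top Du]$ over all bounded $f$, and
\[
 c^\top u=R,\qquad \|Du-\Gamma h\|_1\le\mu^2\|h\|_\infty,\qquad
 \|u\|\le C'\sqrt R,
\]
where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
By changing functions on null sets, we may read the supremum as an essential
supremum. A minimizing sequence is uniformly bounded, so it has a weakly
convergent subsequence in $L_2$. The constraint is weakly closed, and $\Phi$ is
convex and lower semicontinuous. Thus the minimum is attained.

As a function of $c\in\R^p$, the minimum is finite, convex and homogeneous of
degree two. Let $2u$ be a subgradient at $c$. Homogeneity gives $c^\top u=R$. The
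subgradient inequality gives $\Phi(f)\ge R+2u^\top(\E[D^\top f]-c)$ for all $f$,
which is the minimizing property.

Apply this property to $h+tf$, use $\|h+tf\|_\infty\le\|h\|_\infty+t\|f\|_\infty$,
and let $t\downarrow0$. We obtain
$\E[f^\top(Du-\Gamma h)]\le\mu^2\|h\|_\infty\|f\|_\infty$ for all bounded $f$,
which is the $L_1$ bound. Finally,
$u=\E[\bar A^\top\Gamma h]+\E[\bar A^\top(Du-\Gamma h)]$. The first term is
$O(\sqrt R)$ by Cauchy--Schwarz, and the second because
$\mu^2\|h\|_\infty\le\sqrt R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Write $\epsilon=\epsilon_n$. The assumptions of Theorem~\ref{thm:main} hold with
$B=L$ and $\eta=n^{-1/2}\log n$. We show that, for every deterministic sequence
$\mu\in[\epsilon,1]$,
\begin{equation}\label{eq:adapt}
 R_\cH^{1/2}\le\{1+\Op(\epsilon/\mu)\}R_n(\mu)^{1/2}.
\end{equation}

Put $\widetilde\sigma^2(h)=\E[h^\top\widetilde\Gamma h]$. Uniformly over all
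bounded $h$,
\begin{align}
 \|\E[\widetilde D^\top h]-\cD h\|&\le\Op(\epsilon)\|h\|_\infty,\label{eq:c1}\\
 \widetilde\sigma(h)&\le\sigma(h)+\Op(\epsilon)\|h\|_\infty,\label{eq:c2}\\
 \rho(h)&\le\widetilde\sigma(h)+\Op(\epsilon)\|h\|_\infty.\label{eq:c3}
\end{align}
Each follows from \eqref{eq:hell}, the Lipschitz continuity of $m_\theta$ and
$\dot m_\theta$, and $n^{-1/2}\le\lambda\le\epsilon$. For \eqref{eq:c2}, first
replace $\widehat g$ by $g_0$. This can only increase $\widetilde\sigma$, because
$\widehat g$ is the conditional mean of $\widetilde m$ given $V$ under
$\widehat P$. For \eqref{eq:c3}, use \eqref{eq:rho2}.

By \eqref{eq:c1}, $\E[\widetilde D^\top\bar A]=I+\op(1)$. So, with probability
tending to one, Lemma~\ref{lem:dual} applies to $\widetilde\Gamma$,
$\widetilde D$ and $\bar A(\E[\widetilde D^\top\bar A])^{-1}$. Let $h^\dagger$,
$\widetilde R$ and $u$ be the resulting minimizer, value and multiplier. The
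minimizer $h$ for $R_n(\mu)$ becomes feasible for this problem after adding
$\bar Av$ with $\|v\|=\Op(\epsilon)\|h\|_\infty$. Since
$\|h\|_\infty\le R_n(\mu)^{1/2}/\mu$, inequality \eqref{eq:c2} yields
\[
 \widetilde R^{1/2}\le\{1+\Op(\epsilon/\mu)\}R_n(\mu)^{1/2}.
\]

Let $\nu=\|h^\dagger\|_\infty>0$. Among functions bounded by $\nu$, $h^\dagger$
minimizes $\E[f^\top\widetilde\Gamma f-2f^\top\widetilde Du]$. The integrand is
strictly convex in $f$, so $h^\dagger=\nu h_{u/\nu}$ almost surely. Also
$\|u\|\le C\widetilde R^{1/2}\le C\nu$. Hence, for large $n$, some grid point $u'$
lies within $Cn^{-2}$ of $u/\nu$. The first-order conditions for $h_u$ and
$\widetilde\Gamma\succeq n^{-1}I$ give
$\|h_{u'}-h_{u/\nu}\|_\infty\le nL\|u'-u/\nu\|\le C/n$.

By \eqref{eq:c1}, there is $v$ with $\|v\|=\Op(\epsilon)\nu$ such that
$f=\nu h_{u'}+\bar Av\in\cH$ satisfies $\cD f=c$. By \eqref{eq:c3} and
$\nu\le\widetilde R^{1/2}/\mu$,
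\[
 R_\cH^{1/2}\le\rho(f)\le\widetilde\sigma(h^\dagger)+\Op(\epsilon)\nu
 \le\{1+\Op(\epsilon/\mu)\}\widetilde R^{1/2}.
\]
This proves \eqref{eq:adapt}.

Taking $\mu=\epsilon$ and applying Theorem~\ref{thm:main}(i) gives the rate. If
$R_n(\epsilon)/R_n(0)\to1$, then by \eqref{eq:concave} there is $x_n\to\infty$
with $x_n\epsilon\le1$ and $R_n(x_n\epsilon)/R_n(0)\to1$. Taking
$\mu=x_n\epsilon$ gives $R_\cH/R_n(0)\to_\Pp1$, and Theorem~\ref{thm:main}(ii)
applies with $v_n=R_n(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $\epsilon=\epsilon_n$ and $R=R_n(\epsilon)$, and take
$\epsilon_0\le1/(2L)$. We build a path in $\cB(\epsilon)$ from two parts. One is
a tilt of $P$. The other redraws the outcome for a small fraction of the
population, and it is invisible in the unlabeled sample.

\emph{Step 1: the direction.} Apply Lemma~\ref{lem:dual} with $\mu=\epsilon$, and
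divide $h$ and $u$ by $\sqrt R$. With $\alpha=\epsilon\|h\|_\infty$ and
$\beta=Du-\Gamma h$, we then have
\[
 \sigma^2(h)+\alpha^2=1,\qquad c^\top u=\sqrt R,\qquad \|u\|\le C,\qquad
 \|\beta\|_1\le\epsilon\alpha .
\]
The first identity gives $1\le C\|h\|_\infty$. Hence $\epsilon\le C\alpha$ and
$\epsilon\|\beta\|_\infty\le C\alpha$. Since $R\sigma^2(h)\ge R_n(0)$, it also
gives
\begin{equation}\label{eq:alpha}
 \alpha^2\le1-R_n(0)/R .
\end{equation}
Put $S=h^\top(m_0-bg_0)$. Then $|S|\le2L\alpha/\epsilon$ and
$\E[S\mid V]=ah^\top g_0$. Direct calculation shows that
\begin{equation}\label{eq:S}
 \E[S\mid W]=0,\qquad \E[m_0S\mid W]=\Gamma h,\qquad
 \E S^2+\frac Nn\E\big[\E[S\mid V]^2\big]=\sigma^2(h).
\end{equation}
Define functions of $W$ by
\[
 \pi_1=\epsilon\|\beta\|,\qquad \pi_2=\epsilon^2(1+\E[|S|\mid W]),\qquad
 \pi=\gamma_0(\pi_1+\pi_2).
\]
They satisfy $\E\pi_1\le\alpha\epsilon^2$, $\E\pi_2\le2\epsilon^2$ and
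$0<\pi\le C\gamma_0\alpha$. Fix $\gamma_0\le1/12$, depending only on $(L,k,p)$,
so that $\pi\le1/4$.

\emph{Step 2: the path.} For real $z$, put $\theta_z=\theta_0+zu$ and
$\delta=|z|/\epsilon$. We consider $\delta\le\delta_0$, where $\delta_0\le1/2$ is
a small constant. Let $P_j^\pm$ be the law under which $V\sim P_V$ and
$Y\mid V\sim F_j^\pm$, and let $\E_j^\pm$ be its expectation. Define
\[
 y_z=\E[(1-\pi-zS)m_{\theta_z}\mid W]
 +\frac{\pi}{2k}\sum_{j,\pm}\E_j^\pm[m_{\theta_z}\mid W].
\]
The terms that multiply $\pi$ vanish at $z=0$ and are $O(|z|)$. By \eqref{eq:S},
the derivative of the other terms at $z=0$ is $Du-\Gamma h=\beta$. Taylor's
theorem therefore gives
\begin{align*}
 \|y_z\|&\le|z|\|\beta\|+Cz^2(1+\E[|S|\mid W])+C|z|\pi\\
 &\le C\delta\{\pi_1+(\delta+\alpha)\pi_2\}.
\end{align*}
Let $G_z(W)$ be the $k\times k$ matrix with columns
$\E_j^+[m_{\theta_z}\mid W]-\E_j^-[m_{\theta_z}\mid W]$. It equals
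$2I/L+O(|z|)$, so $\|G_z^{-1}\|\le L$ when $\delta_0$ is small. Put
$q_z=-G_z^{-1}y_z$. Then $q_0=0$ and
\begin{equation}\label{eq:q}
 \|q_z\|\le C\delta\pi,\qquad
 \E\big[\|q_z\|^2/\pi\big]\le C\delta\,\E\|q_z\|\le Cz^2(\delta+\alpha).
\end{equation}
Now define
\begin{equation}\label{eq:path}
 dP^{(z)}=(1-\pi-zS)\,dP
 +\sum_{j,\pm}\Big(\frac{\pi}{2k}\pm q_{z,j}\Big)dP_j^\pm .
\end{equation}
All coefficients are positive when $\delta_0$ is small. The marginal law of $V$
has density $1-z\E[S\mid V]$ with respect to $P_V$. So $P^{(z)}$ is a probability
measure, and the law of $W$ is unchanged. By construction,
\[
 \E_{P^{(z)}}[m_{\theta_z}\mid W]=y_z+G_zq_z=0 .
\]

Augment each labeled observation by the index of the component of \eqref{eq:path}
from which it was drawn, and regard $P$ as concentrated on the first component.
Augmentation cannot decrease the Hellinger distance. Using
$|1-\sqrt{1-x}|\le|x|$, we get
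\[
 d_H^2(P^{(z)},P)\le\E(\pi+zS)^2+\E\pi\le2z^2+2\E\pi
 \le(2\delta^2+6\gamma_0)\epsilon^2\le\epsilon^2 .
\]
Also $\|\theta_z-\theta_0\|\le C\delta\epsilon\le\epsilon$ for small $\delta_0$.
Thus $(P^{(z)},\theta_z)\in\cB(\epsilon)$.

\emph{Step 3: the likelihood ratio.} A lower bound for the augmented data is also
a lower bound for the original data. Put $z=\zeta/\sqrt n$, so that
$\delta\le|\zeta|$ and
\[
 c^\top\theta_z-c^\top\theta_0=\zeta\sqrt{R/n}.
\]
The likelihood ratio of the augmented data under $P^{(z)}$, relative to
$P^{(0)}$, is $\prod_{i=1}^{n+N}(1+\xi_i)$. Under $P^{(0)}$ the $\xi_i$ are
independent and centered, and
\[
 \xi_i=\begin{cases}
 -zS/(1-\pi)&\text{for a labeled observation from the first component,}\\
 \pm2kq_{z,j}/\pi&\text{for a labeled observation from component }(j,\pm),\\
 -z\E[S\mid V]&\text{for an unlabeled observation.}
 \end{cases}
\]
In all cases $|\xi_i|\le C\delta$. By \eqref{eq:S} and $\pi\le C\alpha$, the first
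and third cases contribute $\zeta^2\{1+O(\alpha)\}$ to $\sum_i\E\xi_i^2$. By
\eqref{eq:q}, the second contributes
$4kn\E[\|q_z\|^2/\pi]\le C\zeta^2(\delta+\alpha)$.

\emph{Step 4: proof of (i).} The $\chi^2$ divergence between the two laws of the
data is $\prod_i(1+\E\xi_i^2)-1\le e^{C\zeta^2}-1$. Choose a constant
$\zeta\in(0,\delta_0]$ that makes it at most one. The total variation distance is
then at most $1/2$. The two events on which $\check\theta$ is at distance less
than $(\zeta/2)\sqrt{R/n}$ from $c^\top\theta_0$ and from $c^\top\theta_z$ are
disjoint. Hence the two error probabilities add up to at least $1/2$. This proves
(i) with $\gamma=\zeta/2$.

\emph{Step 5: proof of (iii).} Now $\alpha\to0$ by \eqref{eq:alpha}, and
$\delta=|\zeta|/(\sqrt n\epsilon)\to0$ for every fixed $\zeta$. The terms from
the first and third cases add up to $\zeta\Delta_n$, where $\Delta_n$ does not
depend on $\zeta$. They are centered by \eqref{eq:S}, and
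$\Delta_n\rightsquigarrow N(0,1)$ by the Lindeberg--Feller theorem. The terms
from the second case are centered with vanishing total variance. Since
$|\xi_i|\le C\delta\to0$, we also have $\sum_i\xi_i^2\to_\Pp\zeta^2$. Therefore
\[
 \sum_i\log(1+\xi_i)=\zeta\Delta_n-\zeta^2/2+\op(1).
\]
The family is locally asymptotically normal with unit information. By the
H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{VW1996}, the asymptotic minimax
risk for estimating $\zeta$ under the loss $\psi(|\cdot|)$ is at least
$\E\psi(|N(0,1)|)$. Since $R/R_n(0)\ge1$, this proves (iii).

\emph{Step 6: proof of (ii).} It suffices to prove the bound along an arbitrary
sequence $(P',\theta')\in\cB(\epsilon)$, for an estimator that does not depend on
that sequence. Let $h$ now be the unnormalized minimizer for $R$. Take
$\cH=\operatorname{span}(A,h)$ and $\widehat g=g_0$, both computed at
$(P,\theta_0)$. Let $\cD'$ be the operator $\cD$ at $(P',\theta')$. By
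\eqref{eq:hell}, $\|\cD'f-\cD f\|\le C\epsilon\|f\|_\infty$ for all bounded $f$.
So $\|(\cD'\bar A)^{-1}\|\le2$ if $\epsilon_0$ is small.

Let $\widetilde\theta$ minimize $\|\Pp^{\I}[\bar A^\top m_\theta]\|$ over
$\|\theta-\theta_0\|\le\epsilon$. On this ball, the Jacobian of
$\Pp^{\I}[\bar A^\top m_\theta]$ is within $C\epsilon+\op(1)$ of the identity.
Hence, for small $\epsilon_0$ and with probability tending to one,
\[
 \|\widetilde\theta-\theta'\|\le4\|\Pp^{\I}[\bar A^\top m_{\theta'}]\|
 =\Op(n^{-1/2}).
\]
Lemma~\ref{lem:expansion} thus applies under $(P',\theta')$ with
$\eta=n^{-1/2}\le\epsilon$. In \eqref{eq:onestep}, use
\[
 \widehat h=h+\bar A(\widehat\cD\bar A)^{-1}(c-\widehat\cD h),
\]
which satisfies $\|\widehat h-h\|_\infty=\Op(\epsilon)\|h\|_\infty$. By
\eqref{eq:hell},
\[
 \big\{aP'(h^\top m_{\theta'})^2+bP'(h^\top(m_{\theta'}-g_0))^2\big\}^{1/2}
 \le\sigma(h)+C\epsilon\|h\|_\infty .
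\]
Lemma~\ref{lem:expansion} and \eqref{eq:Uvar} now give
$\sqrt n(\widehat\theta_c^{\III}-c^\top\theta')
=\Op(\sigma(h)+\epsilon\|h\|_\infty)=\Op(\sqrt R)$.
\end{proof}

\section{Verification in Special Cases}\label{app:special}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
(i) As a function of $a\in[0,1]$, the value $R_n(0)$ is an infimum of
nondecreasing affine functions. It is therefore concave, nondecreasing and upper
semicontinuous, and so it is continuous on $[0,1)$. Thus $\Sigma_n^*$ converges to
the matrix $\Sigma^*\preceq\Sigma_r$ that corresponds to $a=r/(1+r)$.

Let $h$ be bounded with $\cD h=c$, and let $f_n\in\cH$ converge to $h$ boundedly.
By dominated convergence and the consistency of $\widehat g$,
\[
 \rho\big(f_n+\bar A(c-\cD f_n)\big)^2\to_\Pp\lim_n\sigma_n^2(h).
\]
Taking the infimum over $h$, and using $R_\cH\ge R_n(0)$, gives
$R_\cH=R_n(0)+\op(1)$. Apply Theorem~\ref{thm:main}(ii) with $v_n=1$ to each
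$e_j$, and call the resulting instruments $h_{n,j}$. Then
$c^\top\widehat\theta_{\mathrm{IDA}}$ satisfies \eqref{eq:linear} with
$h_n=\sum_jc_jh_{n,j}$. This $h_n$ satisfies \eqref{eq:hn}, because $h^*$ is
linear. Step 3 of the proof of Theorem~\ref{thm:main} and the Cram\'er--Wold
device complete the argument.

(ii) By convexity, the subgradients near $\theta_0$ are bounded by a multiple of
the envelope. The sum of the directional derivatives of $\ell_\theta$ at
$\theta_0$ along $e_j$ and $-e_j$ is nonnegative. It has mean zero by the
quadratic expansion. Hence $\ell_\theta$ is almost surely differentiable at
$\theta_0$, and $s_\theta\to s_0$ almost surely and in $L_2$ as
$\theta\to\theta_0$.

The convex functions $t\mapsto n\E[\ell_{\theta_0+t/\sqrt n}-\ell_{\theta_0}]$
converge to $t^\top Ht/2$. Their subgradients $\sqrt n\,\E s_{\theta_0+t/\sqrt n}$
therefore converge to $Ht$ uniformly on bounded sets
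\citep[Theorem 24.5]{Rockafellar1970}. Moreover,
$|\ell_{\theta_0+t}-\ell_{\theta_0}-t^\top s_0|\le\|t\|\|s_{\theta_0+t}-s_0\|$, so
this remainder has variance $o(\|t\|^2)$. Together with convexity, the quadratic
expansion and $s_0\in L_2$, this implies that the pilot is root-$n$ asymptotically
normal \citep[Theorem 2.1]{HjortPollard1993}.

Take $B=n^{1/4}$. Then
\[
 \|\widehat g\one\{\|\widehat g\|>B\}\|_2
 \le2\|\widehat g-g_0\|_2+2\|g_0\one\{\|g_0\|>B/2\}\|_2=\op(1).
\]
Since $K=p$, Assumptions~\ref{as:pilot}--\ref{as:tails} hold for some
$\eta\to0$ slowly enough, with $\lambda=\sqrt\eta$. With probability tending to
one, the estimator does not depend on $\lambda$. The only feasible instrument is
$H^{-1}c$, so $R_\cH=R_n(0)+\op(1)$, and \eqref{eq:linear} reduces to
\eqref{eq:source}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Since $\Gamma=\Lambda+aT=b\Lambda+a\Var(m_0\mid W)$, we have
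$\max(\Lambda,a/L)\le\Gamma\le\Lambda+aL^2$. For $t\in(0,1]$, the instrument
\[
 h=\one\{\Lambda\le t\}\,D\big(\E[D^\top D\one\{\Lambda\le t\}]\big)^{-1}c
\]
is feasible. By \eqref{eq:margin}, $\|h\|_\infty\le Ct^{-\kappa}$ and
$\E h^2\le Ct^{-\kappa}$. Therefore
$R_n(\epsilon)\le C\{(a+t)t^{-\kappa}+\epsilon^2t^{-2\kappa}\}$. The choice
$t=\max\{a,\epsilon^{2/(1+\kappa)}\}$ gives the upper bound.

For the lower bound, summing over dyadic levels gives
\[
 \E[\Lambda^{-1}\one\{\Lambda>t\}]
 \le\sum_{j\ge0}(2^jt)^{-1}L(2^{j+1}t)^\kappa\le Ct^{\kappa-1}.
\]
Splitting at $\Lambda=a$ then gives $\E\Gamma^{-1}\le Ca^{\kappa-1}$. Every
feasible $h$ satisfies $1\le L\E|h|\le L\sigma(h)(\E\Gamma^{-1})^{1/2}$, so
$R_n(0)\ge a^{1-\kappa}/C$. For $\epsilon>0$, put $t=\epsilon^{2/(1+\kappa)}$ and
split at $\Lambda=t$ instead:
\[
 \E|h|\le Lt^\kappa\|h\|_\infty+Ct^{(\kappa-1)/2}\sigma(h)
 \le Ct^{(\kappa-1)/2}\{\epsilon\|h\|_\infty+\sigma(h)\}.
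\]
Hence $R_n(\epsilon)\ge t^{1-\kappa}/C$.

By Lemma~\ref{lem:projection}, $R_n(0)$ is attained at
$h^*=\Gamma^{-1}D\Sigma_n^*c$. The upper bound holds for every unit vector, so
$\|\Sigma_n^*\|\le Ca^{1-\kappa}$ and $\|h^*\|_\infty\le Ca^{-\kappa}$. It follows
that $R_n(\epsilon)/R_n(0)\le1+C\epsilon^2/a^{1+\kappa}$.

Conversely, suppose that $R_n(\epsilon_n)/R_n(0)\to1$. Then $\epsilon_n\to0$,
because $R_n(\epsilon)\ge R_n(0)+\epsilon^2/L^2$ and $R_n(0)\le C$. By
\eqref{eq:concave}, $R_n(x\epsilon_n)/R_n(0)\to1$ for every fixed $x\ge1$. The
two-sided bound then gives $x^2\epsilon_n^2\le Ca^{1+\kappa}$ for all large $n$.
Since $x$ is arbitrary, $\epsilon_n^2=o(a^{1+\kappa})$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:score}]
For $j=0,1$, let $\varphi_j=P(\widehat Y=j,Y\ne j\mid X)$ and
$\chi_j=P(\widehat Y=Y=j\mid X)$. Then
\[
 \Lambda=\sum_{j}\frac{\varphi_j\chi_j}{\varphi_j+\chi_j},\qquad
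 \chi_j\ge\min(p_{\theta_0},1-p_{\theta_0})-\varphi\ge\varphi\ge\varphi_j .
\]
So $\varphi/2\le\Lambda\le\varphi$. As $D=p_{\theta_0}(1-p_{\theta_0})X^\top$,
condition \eqref{eq:margin} holds after enlarging $L$.

For the point mass at $\widehat Y$, we have
$\widehat g=p_{\widetilde\theta}(X)-\widehat Y$, and so
\[
 \E[(m_0-\widehat g)^2\mid X]\le2\varphi+C\|\widetilde\theta-\theta_0\|^2 .
\]
Put $t=\max\{a,\lambda^{2/(1+\kappa)}\}$. For large $n$ we have
$1/n\le t^\kappa\le1$, so some admissible $w=2^{-j}$ is within a factor of two of
$t^\kappa$. There is a feasible instrument of the form
$h=\one\{U\le w\}X^\top v$ with $\|h\|_\infty\le C/w$. By \eqref{eq:rho2},
\[
 \rho(h)^2=\Op\{(a+w^{1/\kappa})/w+\lambda^2/w^2\}=\Op(t^{1-\kappa}).
\]
Here $K=O(\log\log n)$, so $\eta=\sqrt{K\log n/n}=o(\lambda)$.
Theorem~\ref{thm:main}(i), with the labeled-only maximum likelihood estimator as
pilot, gives the stated rate. Its optimality for $\kappa=1/2$ and
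$N\asymp n^{3/2}$ follows from Theorem~\ref{thm:minimax}(i) with
$\epsilon_n=n^{-1/2}$.
\end{proof}

\end{document}
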